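# Sharp Spectral Bounds for Stationary Points of Sinusoidal Neural Networks, With and Without Isolated Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can fit random labels, yet gradient methods often return simple predictors when the labels are structured. Anonymous (2018) gave a Fourier explanation for 2-layer sine networks. If the frequencies of a population local minimum are separated by twice the bandwidth of the input distribution, then its Fourier ℓ₁-norm is at most twice that of the labeling scheme. We find the optimal form of this theorem. Separation by √2 times the bandwidth suffices, and the factor 2 in the conclusion becomes 1. Below √2, the factor can be exponential in the dimension, even at strict local minima. For Gaussian inputs we remove separation altogether: every stationary point is close to a bandlimited function whose Fourier ℓ₁-norm is bounded independently of width and dimension. Both results extend to the empirical risk with a vanishing penalty, at sample sizes that do not depend on the width.

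## 1 Introduction

The same neural network, trained by the same algorithm, can generalize on true labels and memorize random ones (Zhang et al., 2017). An explanation must therefore identify a property of the labels that is inherited by the points at which training stops.

Anonymous (2018), cited below as [SA], proposed two such properties: the bandwidth $\mathcal B$ and the Fourier ℓ₁-norm. Let $Y$ be the labeling scheme and $\beta$ the bandwidth of the input distribution. The main result of [SA], its Theorem 4, concerns a population local minimum $f$ of a sine network whose components are *isolated*, meaning that different units have frequencies more than $2\beta$ apart. It states that

$$\mathcal B(f)\le \mathcal B(Y)+\beta,\qquad \|\widehat f\|_1\le 2\|\widehat Y\|_1. \tag{1}$$

This leaves two difficulties: 1) training need not produce isolated components, and 2) the Gaussian and finite-sample versions of (1) have error terms linear in the width. On the first point, [SA, Section 8.7] argues heuristically that isolation is unnecessary.

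In this work we determine how much isolation is needed. At separation $\sqrt2\beta$ we prove $\|\widehat f\|_1\le\|\widehat Y\|_1$, and we show that neither constant can be improved. The threshold for the bandwidth bound is exactly $\beta$. In particular, (1) is false without isolation. The main tool is an inequality for positive definite functions supported in a ball.

For Gaussian inputs, we prove that an approximate form of (1) holds with no isolation, for every stationary point of every width. The resulting Fourier norm is exponential in a power of the inverse accuracy, and we show that this cannot be avoided. Finally, we transfer both results to finite samples with no dependence on the width.

## 2 Related work

Fourier norms entered neural network theory through Barron (1993). Their use for local minima is due to [SA]; see also Farnia et al. (2020). We know of no earlier sharpening of (1).

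Boas & Kac (1945) bounded a compactly supported positive definite function at one point. Kolountzakis & Révész (2006) treated that problem in higher dimensions by reducing it to positive definite sequences. We also pass to a discrete group, and then use a Riesz product to bound many values together. Smooth radial functions of this kind are sums of convolution squares with half the support (Rudin, 1970), which makes the radial case easy. Our inequality needs no such representation. The number √2 is also the threshold beyond which only few separated points fit in a ball (Rankin, 1955), but counting points gives only a factor $\sqrt{k+1}$ in dimension $k$. The sums we bound are Lebesgue functions of kernel interpolation, for which square-root bounds like Theorem 2(b) are familiar (De Marchi & Schaback, 2010).

Our other arguments draw on three lines of work. 1) Stationary points: Stein's identity has been used to locate them in the subspace of the target, for networks with sufficiently large weight decay (Mousavi-Hosseini et al., 2023) and for Gaussian mixtures (Chen et al., 2020). We use it to get a matrix inequality, without weight decay or a low-dimensional target. 2) Dimension reduction: truncation along eigenvectors of the gradient outer product is the active subspace method (Constantine et al., 2014). 3) Regularization: choosing a penalty that dominates the sampling noise is standard for the Lasso (Bickel et al., 2009).

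## 3 Preliminaries

### 3.1 Risks and sinusoidal networks

Let $X\in\mathbb R^k$ have law $P$, let $y$ be a square-integrable real label, and put $Y(x)=\mathbb E[y\mid X=x]$. We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. A network of width $d$ and its population risk are

$$f(x)=\sum_{j=1}^d a_j\sin(2\pi w_j\cdot x+b_j),\qquad L=\mathbb E\,(y-f(X))^2 .$$

We write $\mathbb E_n$ for the average over $n$ i.i.d. samples, and $L_n=\mathbb E_n(y-f(X))^2$.

### 3.2 Fourier measures and bandlimited distributions

Let $e_\xi(x)=\exp(2\pi i\,\xi\cdot x)$. If $g=\int e_\xi\,d\widehat g(\xi)$ for a finite complex measure $\widehat g$, then $\|\widehat g\|_1$ is the total variation of $\widehat g$, and $\mathcal B(g)$ is the supremum of $|\xi|$ on its support. This norm is submultiplicative and invariant under invertible affine changes of variable. Throughout,

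$$B=\mathcal B(Y)<\infty,\qquad V=\|\widehat Y\|_1<\infty .$$

The function $K(\xi)=\mathbb E\,e_{-\xi}(X)$ is continuous and positive definite, and $\langle e_\xi,e_\omega\rangle=K(\omega-\xi)$. We say that $P$ has *bandwidth* $\beta$ if $\beta$ is the least number such that $K(\xi)=0$ for $|\xi|\ge\beta$.

A network can be written uniquely as $f=\sum_{\omega\in\Omega}c_\omega e_\omega$ with all $c_\omega\ne0$, where $\Omega\subseteq\{\pm w_j\}$. Its *separation* $\Delta(f)$ is the least distance between distinct points of $\Omega$, or $\infty$ if there are fewer than two. Let $N_k(s)$ be the largest number of points in the open unit ball of $\mathbb R^k$ with pairwise distances at least $s$.

## 4 A Fourier Inequality for Bandlimited Distributions

One frequency of the labels can be correlated with many frequencies of the network. The next result bounds the sum of these correlations.

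**Theorem 1.** *Let $P$ have bandwidth $\beta$. If $v_1,\dots,v_N\in\mathbb R^k$ have pairwise distances at least $\sqrt2\beta$, then*

$$\sum_{j=1}^N|K(v_j)|\le1 .$$

*For $N=2$, distance at least $\beta$ suffices.*

*Proof.* See Section 8.1. □

At separation $2\beta$ at most one term is nonzero, which is the fact used in [SA]. At separation $\sqrt2\beta$, as many as $k+1$ of the points can lie in the open ball of radius $\beta$.

## 5 Application of Theorem 1 to 2-layer Neural Networks

We now state the main result. It needs stationarity only in the output weights.

**Theorem 2.** *Let $P$ have bandwidth $\beta$, and let $f$ be a network of width $d$ with $\nabla_aL=0$.*

*(a) If $\Delta(f)\ge\sqrt2\beta$, then $\|\widehat f\|_1\le V$.*

*(b) If $\Delta(f)\ge s\beta$ with $s\ge1$, then $\mathcal B(f)\le B+\beta$ and $\|\widehat f\|_1\le V\sqrt{\min\{2d,N_k(s)\}}$.*

*(c) With no separation assumption, $\mathcal B(f)\le B+d\beta$.*

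*Proof.* See Section 8.2. □

The case $f=Y$ shows that the factor 1 in (a) is optimal. Section 7 shows that both separation thresholds are optimal.

**Remark 1.** Our separation includes the distance between $w_j$ and $-w_j$. The proof of [SA, Lemma 1] uses a condition of this kind too, namely $|w_j|\ge\beta/2$. Under that condition and the isolation hypothesis of [SA], we have $\Delta(f)\ge\beta$, and an open ball of radius $\beta$ contains at most two points of $\Omega$. The case $N=2$ of Theorem 1 then gives $\|\widehat f\|_1\le V$ by the same proof. So the factor 1 also holds throughout the original setting.

## 6 Fourier Analysis of Stationary Points for Gaussian Inputs and Finite Samples

### 6.1 Population risk without isolated components

For Gaussian inputs of variance $\sigma^2$, [SA, Remark 1] assumes separation $2C/\sigma$ and states the bound $2(1+de^{-C^2/2})V$. Using stationarity in the first layer, we can dispense with separation and with the dependence on $d$.

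**Theorem 3.** *Let $X\sim\mathcal N(\mu,\sigma^2I_k)$, and let $f$ be any stationary point of $L$, of any width.*

*(a) $\mathbb E[\nabla f\,\nabla f^T]\preceq\mathbb E[\nabla Y\,\nabla Y^T]$.*

*(b) Let $\epsilon\in(0,1]$ and $D=\lfloor(4\pi\sigma B/\epsilon)^2\rfloor$. There is a function $g$ with*

$$\|f-g\|\le\epsilon V,\qquad \mathcal B(g)\le B,\qquad \|\widehat g\|_1\le\Big(\frac{16(1+D)^2}{\epsilon}\Big)^{D}V .$$

*Moreover, $g$ lies in a linear space of dimension at most $e^{3\sqrt D}$ that depends only on $P$, $Y$ and $\epsilon$.*

*Proof.* See Section 8.3. □

Neither $k$ nor $d$ appears in these bounds. Theorem 6 shows that $\|\widehat f\|_1/V$ itself can be unbounded with $\sigma B$ fixed, so the approximation is necessary.

### 6.2 Passing to the empirical risk

Assume $|y|\le M$ and $\mathbb E|X|\le C$. Fix $W>0$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, define

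$$\epsilon_n=C_0\sqrt{\frac{k\log\big(nk(2+WC)/\delta\big)}{n}},\qquad J=L_n+\lambda\,(M+\|a\|_1)^2,\qquad \lambda\ge2\epsilon_n .$$

Call unit $j$ *active* if $a_j\neq0$. The objective $J$ is differentiable in the parameters of the active units.

**Theorem 4.** *With probability at least $1-\delta$, the following hold simultaneously for all networks, of all widths, with $\max_j|w_j|\le W$.*

*(a) Let $P$ have bandwidth $\beta$, and suppose $|\partial J/\partial a_j|\le\lambda M$ for every active unit. Then statements (a)–(c) of Theorem 2 hold unchanged. If $\Delta(f)\ge\sqrt2\beta$, then also $|L-L_n|\le\epsilon_n(M+V)^2$.*

*(b) Let $X\sim\mathcal N(\mu,\sigma^2I_k)$, and suppose $J$ is stationary in the parameters of the active units. Then Theorem 3(b) holds with $\|f-g\|\le\epsilon V+M\epsilon_n/(2\lambda)$.*

*Proof.* See Section 8.4. □

One may take $\lambda=2\epsilon_n$ in (a) and, for large $n$, $\lambda=\sqrt{\epsilon_n}$ in (b). Neither choice requires knowing $B$ or $V$. For independent random signs as labels we have $V=0$, so a separated network in (a) must be zero.

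The finite-sample bound of [SA] uses no penalty and adds an error of order $dV\sqrt{k/n}$, up to logarithms. It also assumes bounded inputs, which excludes every bandlimited $P$, since the characteristic function of a bounded variable is analytic. Theorem 4 needs only a first moment. As in [SA], these results control the complexity of stationary points and do not assert that their risk is small.

## 7 Extremal Examples

### 7.1 Both separation thresholds are sharp

**Theorem 5.** *In each case below there are a bandlimited $P$, a single sinusoid $Y$ with $V=1$, and a strict local minimum $f$ of $L$ of width $d$, such that $\Delta(f)\ge s\beta$ and the stated bounds hold.*

*(a) For $1\le s<t<\sqrt2$, any $k$, and $1\le d\le N_k(t)/2$,*

$$\|\widehat f\|_1\ge c_{s,t}\sqrt{\frac{d}{k\log(2dk)}},$$

*where $c_{s,t}>0$ depends only on $s,t$. Moreover, $N_k(t)\ge\exp((2-t^2)^2k/8)$.*

*(b) For $0<s<1$, $k=1$, and any $d$, we have $\mathcal B(f)\ge B+sd\beta$ and $\|\widehat f\|_1=d/2$.*

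*Proof.* See Section 8.5. □

Since $N_k(s)\le3^k$ for $s\geq 1$, the worst ratio $\|\widehat f\|_1/V$ over local minima of all widths with $\Delta(f)\ge s\beta$ is as follows.

| Separation | Worst ratio | Does $\mathcal B(f)\le B+\beta$ always hold? |
|---|---|---|
| $s\ge\sqrt2$ | exactly $1$ | yes |
| $1\le s<\sqrt2$ | $e^{\Theta_s(k)}$ as $k\to\infty$ | yes |
| $s<1$ | infinite, already for $k=1$ | no |

### 7.2 Exponential dependence on the accuracy is necessary

**Theorem 6.** *Let $k=2^m-1$ be sufficiently large and $X\sim\mathcal N(0,I_k)$. There are $Y$ with $2\pi B\le1$ and $V\le4k$, and a stationary point $f$ of $L$, such that every $g$ with $\|f-g\|\le1/4$ has $\|\widehat g\|_1\ge k^{k^{1/5}/2}/16$.*

*Proof.* See Section 8.6. □

Taking $\epsilon=1/(16k)$ shows that the factor in Theorem 3(b) must be at least $\exp(\epsilon^{-1/5})$ along a sequence $\epsilon\to0$. We do not determine the optimal power of $\epsilon$.

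## 8 Appendix

We write $r=y-f(X)$ and $\theta_j=2\pi w_j\cdot X+b_j$.

### 8.1 Proof of Theorem 1

Rescale so that $\beta=1$, and discard the points with $|v_j|\ge1$. Since $|K|\le1$, we may assume that $N\ge2$ points remain. Put $\eta_j=1-|v_j|^2>0$. Separation by $\sqrt2$ means that

$$-2\,v_i\cdot v_j\ge\eta_i+\eta_j>0\qquad(i\ne j). \tag{2}$$

For $m\in\mathbb Z^N$ and an index set $S$, write

$$v(m)=\sum_j m_jv_j,\qquad v(S)=\sum_{j\in S}v_j,\qquad m(S)=\sum_{j\in S}m_j,\qquad \eta(S)=\sum_{j\in S}\eta_j .$$

**Lemma 1.** *The indices can be partitioned into classes with the following property. If $m\in\mathbb Z^N$ has $\|m\|_1\ge2$ and $|m(T)|\le1$ for every class $T$, then $|v(m)|\ge1$.*

*Proof.* Call $S$ *short* if it has at least two elements and $|v(S)|<1$. Start with singleton classes. While some short set meets every class in at most one index, choose an inclusion-minimal such set, record it, and merge the classes it meets. This process terminates, and no proper subset of a recorded set is short.

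Each step joins distinct classes. Hence the incidence graph between indices and recorded sets is a forest, and its components correspond to the final classes.

Let $m$ satisfy the hypotheses. Split it into positive and negative parts, $m=m^+-m^-$, and put $m^*=m^++m^-$. By (2),

$$|v(m)|^2=|v(m^*)|^2-4\,v(m^+)\cdot v(m^-)\ge|v(m^*)|^2. \tag{3}$$

Suppose first that no class contains entries of $m$ of both signs. Then $m^*$ is the indicator of a set of at least two indices meeting each class at most once. That set is not short, because the process has stopped. So (3) proves the claim.

Otherwise, take a shortest path in the forest from a positive index to a negative index:

$$p,\ S_1,\ u_1,\ S_2,\ \dots,\ u_{\ell-1},\ S_\ell,\ q .$$

By minimality, only $S_1$ among these sets contains positive indices, and only $S_\ell$ contains negative ones. In particular, $m_{u_t}=0$ for all $t$. Split $R=\bigcup_tS_t$ into its positive, negative and zero indices, called $R_+$, $R_-$ and $U$. We need two estimates.

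First, $R_+$ is a proper subset of $S_1$ containing $p$. Thus either $R_+=\{p\}$ or $|v(R_+)|\ge1$, and in both cases $|v(R_+)|^2\ge1-\eta_p$. Likewise, $|v(R_-)|^2\ge1-\eta_q$. By (2), $-2v(R_+)\cdot v(R_-)\ge\eta_p+\eta_q$. Therefore

$$|v(R_+)-v(R_-)|^2\ge2. \tag{4}$$

Second, since the graph is a forest, the only overlaps among the sets on the path are $S_t\cap S_{t+1}=\{u_t\}$. Expand $|v(R)|^2$ and drop the negative inner products of pairs that lie in no common $S_t$. This gives

$$|v(R)|^2\le\sum_{t=1}^{\ell}|v(S_t)|^2-\sum_{t=1}^{\ell-1}|v_{u_t}|^2\le1+\eta(U). \tag{5}$$

Let $z=m^*-1_{R_+}-1_{R_-}$. If $z=0$, then (4) proves the claim. Otherwise $z$ is a nonzero, nonnegative integer vector vanishing on $U$, so (2) gives $2v(z)\cdot v(U)\le-\eta(U)$. Using (5),

$$\begin{aligned}0\le|v(m^*)+v(U)|^2&=|v(m^*)|^2+2v(z)\cdot v(U)+|v(R)|^2-|v(R_+)+v(R_-)|^2\\&\le|v(m^*)|^2+1-|v(R_+)+v(R_-)|^2 .\end{aligned}$$

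Also $v(m^+)\cdot v(m^-)\le v(R_+)\cdot v(R_-)$ by (2). Substituting both facts into the identity in (3), and then using (4), yields

$$|v(m)|^2\ge|v(R_+)-v(R_-)|^2-1\ge1.\qquad\square$$

We now prove the theorem. Define $\psi$ on $\mathbb Z$ by $\psi(0)=1$, $\psi(\pm1)=-1/2$, and $\psi=0$ elsewhere. It is positive definite, being the Fourier sequence of $1-\cos t\ge0$. Choose unimodular $\zeta_j$ with $\zeta_jK(v_j)=|K(v_j)|$, and set

$$\Phi(m)=K(v(m))\prod_j\zeta_j^{m_j}\prod_{\text{classes }T}\psi(m(T)).$$

This is a product of positive definite functions on $\mathbb Z^N$, so it is positive definite. By Lemma 1 it vanishes when $\|m\|_1\ge2$. It equals $1$ at the origin, and $-|K(v_j)|/2$ at the $j$th unit vector and at its negative.

A finitely supported positive definite function has a nonnegative Fourier transform. Evaluating that transform at zero gives $1-\sum_j|K(v_j)|\ge0$.

Finally, suppose $N=2$ and only $|v_1-v_2|\ge1$. The conclusion of Lemma 1 then holds with a single class. Indeed, if $m_1+m_2=0$ and $m\neq0$, then $v(m)$ is a nonzero integer multiple of $v_1-v_2$. If $m=\pm(1-t,t)$ with $t\notin\{0,1\}$, then $\pm v(m)$ is at distance at least 2 from $v_1$ or $v_2$, so it lies outside the open unit ball. The same $\Phi$ completes the proof. □

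### 8.2 Proof of Theorem 2

We use only the following consequence of $\nabla_aL=0$:

$$a_j\,\mathbb E[r\sin\theta_j]\ge0\qquad\text{for all }j. \tag{6}$$

Suppose $\Delta(f)\ge\beta$. Then the functions $e_\omega$, $\omega\in\Omega$, are orthonormal. The units with $w_j=\pm\omega$ sum to $c_\omega e_\omega+\overline{c_\omega}e_{-\omega}$, or to $c_0$ when $\omega=0$. Summing (6) over these units gives $\operatorname{Re}\big[\overline{c_\omega}(\langle Y,e_\omega\rangle-c_\omega)\big]\ge0$. Hence

$$|c_\omega|\le|\langle Y,e_\omega\rangle|\le\int|K(\omega-\xi)|\,d|\widehat Y|(\xi).$$

The right side vanishes for $|\omega|\ge B+\beta$, which proves the bandwidth bound in (b). Summing over $\omega$, as in [SA], gives

$$\|\widehat f\|_1\le V\sup_\xi\sum_{\omega\in\Omega}|K(\omega-\xi)|.$$

Theorem 1 now proves (a). For (b), the sum has at most $\min\{2d,N_k(s)\}$ nonzero terms, and $\sum_\omega|K(\omega-\xi)|^2\le1$ by Bessel's inequality. Cauchy–Schwarz gives the claim.

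For (c), suppose $\mathcal B(f)>B+d\beta$. List $B$, followed by the values $|\omega|>B$, $\omega\in\Omega$, in increasing order. There are at most $d$ such values, so two consecutive entries differ by more than $\beta$.

Let $g\ne0$ be the part of $f$ with frequencies above this gap. It is orthogonal to both $Y$ and $f-g$. It is also a sum of units, so (6) gives $0\le\langle Y-f,g\rangle=-\|g\|^2$. But $P$ has a density because $K$ is integrable, and the nonzero analytic function $g$ vanishes only on a null set. This is a contradiction. □

### 8.3 Proof of Theorem 3

Regard all functions as functions of $Z=(X-\mu)/\sigma$, and put $G(h)=\mathbb E[\nabla_zh\,\nabla_zh^T]$ and $u_j=2\pi\sigma w_j$. For a symmetric matrix $H$, Gaussian integration by parts gives

$$\mathbb E[r\,(Hu_j\cdot Z)\cos\theta_j]=\mathbb E[Hu_j\cdot\nabla_z(Y-f)\cos\theta_j]-(u_j^THu_j)\,\mathbb E[r\sin\theta_j].$$

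Since $\nabla_zf=\sum_ja_ju_j\cos\theta_j$, expanding $G(Y)=G(f+(Y-f))$ yields

$$\operatorname{tr}H\big(G(Y)-G(f)\big)=\operatorname{tr}HG(Y-f)+2\sum_ja_j\Big\{(u_j^THu_j)\,\mathbb E[r\sin\theta_j]+\mathbb E[r\,(Hu_j\cdot Z)\cos\theta_j]\Big\}. \tag{7}$$

Stationarity in $a_j$ gives $\mathbb E[r\sin\theta_j]=0$. Stationarity in $(w_j,b_j)$ gives $a_j\mathbb E[rZ\cos\theta_j]=0$. Thus $G(Y)-G(f)=G(Y-f)\succeq0$, which is (a).

Also $\langle Y-f,f\rangle=0$, so $\|f\|\le\|Y\|\le V$. Part (b) is now the case $\kappa=0$ of the next lemma.

**Lemma 2.** *Let $\kappa\ge0$. Suppose a network $f$ satisfies $\|f\|\le V$ and $\operatorname{tr}H(G(f)-G(Y))\le\kappa^2$ whenever $0\preceq H\preceq I$. Then Theorem 3(b) holds with $\|f-g\|\le\epsilon V+\kappa$.*

*Proof.* Put $\Lambda=2\pi\sigma B$. Rotate the coordinates so that $G(Y)=\operatorname{diag}(s_i^2)$ with $s_1\ge s_2\ge\dots\ge0$. Write $Y=\int e^{\mathrm i\xi\cdot z}d\nu(\xi)$, where $\nu$ has total variation $V$ and is supported in $|\xi|\le\Lambda$.

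The functions $\phi_i=\partial_iY/s_i$ with $s_i>0$ are orthonormal. By Cauchy–Schwarz and Bessel's inequality,

$$\sum_is_i=\sum_i\langle\partial_iY,\phi_i\rangle\le\int\sum_i|\xi_i|\,|\langle e^{\mathrm i\xi\cdot z},\phi_i\rangle|\,d|\nu|(\xi)\le\Lambda V .$$

Hence $i\,s_i\le\Lambda V$ for each $i$, and $\sum_i i\,s_i^2\le\Lambda^2V^2$.

*Truncation.* Expand $f=\sum_\alpha f_\alpha h_\alpha$ in orthonormal Hermite polynomials, so that $\|\partial_if\|^2=\sum_\alpha\alpha_if_\alpha^2$. Let $q$ be the part of the expansion indexed by

$$\mathcal I=\Big\{\alpha:\sum_i i\,\alpha_i\le D\Big\}.$$

Take $H$ diagonal with $H_{ii}=\min\{1,i/(D+1)\}$. Every $\alpha\notin\mathcal I$ has $\sum_iH_{ii}\alpha_i\ge1$. Therefore

$$\|f-q\|^2\le\operatorname{tr}HG(f)\le\frac{\Lambda^2V^2}{D+1}+\kappa^2\le\Big(\frac{\epsilon V}2\Big)^2+\kappa^2 .$$

The usual generating-function bound for integer partitions gives, for every $t>0$,

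$$\#\mathcal I\le e^{tD}\prod_{i\ge1}(1-e^{-ti})^{-1}\le e^{tD+\pi^2/(6t)}.$$

Optimizing in $t$ gives $\#\mathcal I\le e^{\pi\sqrt{2D/3}}\le e^{3\sqrt D}$.

*Windowing.* If $D=0$, take $g=q$, a constant of modulus at most $V$. Otherwise $q$ has degree at most $D$ and involves only the first $k'=\min\{k,D\}$ coordinates. With $\operatorname{sinc}t=(\sin t)/t$ and $\tau=\epsilon/(2D^{3/2})$, set

$$g=q\,\chi,\qquad \chi(z)=\prod_{i\le k'}\operatorname{sinc}(\tau z_i)^D .$$

Then $g$ lies in the span of $\{h_\alpha\chi:\alpha\in\mathcal I\}$, which does not depend on $f$.

We have $|1-\chi|\le D\tau^2\sum_{i\le k'}z_i^2/6$. The recurrence $zh_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$ gives $\|z_i^2q\|\le4(D+2)\|q\|\le12DV$. Thus $\|q-g\|\le2\tau^2D^3V\le\epsilon V/2$, and $\|f-g\|\le\epsilon V+\kappa$.

For each monomial $z^\alpha$ of $q$,

$$z^\alpha\chi(z)=\prod_{i\le k'}\tau^{-\alpha_i}\sin(\tau z_i)^{\alpha_i}\operatorname{sinc}(\tau z_i)^{D-\alpha_i}.$$

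This function has Fourier ℓ₁-norm at most $\tau^{-D}$. Its angular frequencies have norm at most $\tau D^{3/2}=\epsilon/2$, which is at most $\Lambda$ because $D\ge1$. In the original variable, this says $\mathcal B(g)\le B$.

By the same recurrence, the absolute values of the monomial coefficients of $h_l$ sum to at most $2^l$. Finally, $\sum_{\alpha\in\mathcal I}|f_\alpha|\le Ve^{\pi\sqrt{D/6}}\le4^DV$. Hence $\|\widehat g\|_1\le(8/\tau)^DV$, which implies the stated bound. □

### 8.4 Proof of Theorem 4

**Lemma 3.** *With probability at least $1-\delta$, for all $|\xi|\le2W$ and $l\in\{0,1,2\}$,*

$$\big|(\mathbb E_n-\mathbb E)[(y/M)^le_\xi(X)]\big|\le\epsilon_n .$$

*For Gaussian inputs, the same holds with an extra factor $v\cdot Z$, for all unit vectors $v$.*

*Proof.* In the Gaussian statement we may replace $e_\xi(X)$ by $e_\xi(\sigma Z)$, since they differ by a deterministic phase. The two families are then Lipschitz in $\xi$, with constants $2\pi|X|$ and $2\pi\sigma|Z|^2$. Both constants have mean at most $4\pi Ck$, because $\sigma\le2\mathbb E|X|$ in the Gaussian case. By Markov's inequality, their empirical means are at most $16\pi Ck/\delta$ with probability at least $1-\delta/2$.

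On this event, rounding $\xi$ to a net of radius $\delta/(32\pi Ck\sqrt n)$ changes each deviation by at most $n^{-1/2}$. The net needs at most $(1+128\pi WCk\sqrt n/\delta)^k$ points. By linearity, restricting $v$ to a $1/2$-net of the sphere, of size at most $5^k$, loses a factor of at most 2.

The variables are bounded in modulus by $1$ or by $|v\cdot Z|$. Their real and imaginary parts are therefore sub-Gaussian with an absolute constant. A union bound over the nets finishes the proof. □

Work on this event and put $A=M+\|a\|_1$. Expanding sines and cosines in exponentials gives

$$|(\mathbb E_n-\mathbb E)[r\sin\theta_j]|\le\epsilon_nA,\qquad |(\mathbb E_n-\mathbb E)[r\,(v\cdot Z)\cos\theta_j]|\le\epsilon_nA|v|, \tag{8}$$

the second for Gaussian inputs and all $v\in\mathbb R^k$. For an active unit,

$$\partial J/\partial a_j=-2\,\mathbb E_n[r\sin\theta_j]+2\lambda A\operatorname{sign}a_j .$$

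(a) The hypothesis gives $a_j\mathbb E_n[r\sin\theta_j]\ge(\lambda A-\lambda M/2)|a_j|\ge\epsilon_nA|a_j|$. By (8), condition (6) holds, so all of Section 8.2 applies. Expanding $(y-f)^2$ and using Lemma 3 gives $|L-L_n|\le\epsilon_n(M+\|\widehat f\|_1)^2$, which proves the last assertion.

(b) Now $a_j\mathbb E_n[r\sin\theta_j]=\lambda A|a_j|$ and $a_j\mathbb E_n[rZ\cos\theta_j]=0$. Again (6) holds, so $\langle Y-f,f\rangle\ge0$ and $\|f\|\le V$. Summing the first equality over $j$ gives

$$\lambda A\|a\|_1=\mathbb E_n[(y-f)f]\le M^2/4 .$$

Let $0\preceq H\preceq I$ and $t_j=(u_j^THu_j)^{1/2}$, so that $|Hu_j|\le t_j$. By (8), the $j$th summand in (7) is at least

$$A|a_j|\big((\lambda-\epsilon_n)t_j^2-\epsilon_nt_j\big)\ge-A|a_j|\,\frac{\epsilon_n^2}{2\lambda}.$$

Thus $\operatorname{tr}H(G(f)-G(Y))\le M^2\epsilon_n^2/(4\lambda^2)$, and Lemma 2 applies with $\kappa=M\epsilon_n/(2\lambda)$. □

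### 8.5 Proof of Theorem 5

For any $\rho>0$ there is an even probability density $p_0$ whose Fourier transform $K_0$ is supported in $|\xi|\le\rho$ and satisfies $0\le K_0(\xi)<1$ for $\xi\neq0$. Indeed, take $K_0=\varphi\star\varphi$, where $\varphi\ge0$ is a smooth even function of unit Lebesgue $L^2$ norm supported in $|\xi|\le\rho/2$.

We take $y=Y(X)$, and use the following identity, valid for symmetric $P$:

$$2\,\mathbb E[\sin(2\pi w\cdot X+b)\sin(2\pi w'\cdot X+b')]=K(w-w')\cos(b-b')-K(w+w')\cos(b+b'). \tag{9}$$

**(a)** Take $2d$ points in the open unit ball with pairwise distances at least $t$. Round their coordinates toward zero to multiples of $1/q$, where $q=\lceil2\sqrt k/(t-s)\rceil$. The rounded points stay in the ball and have distances greater than $s\ge1$, so none is zero. Keep $d$ of them, $v_1,\dots,v_d$, containing no antipodal pair.

We choose signs by the Salem–Zygmund argument (Kahane, 1985). For independent uniform signs $\zeta_j$, the function $T(x)=\sum_j\zeta_j\cos(2\pi v_j\cdot x)$ is $2\pi d$-Lipschitz and has period $q$ in each coordinate. A grid with $n_0=\lceil2\pi dq\sqrt k\rceil$ points per axis therefore determines $\sup|T|$ to within 1. Hoeffding's inequality and a union bound give signs for which

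$$\sup|T|\le h:=1+\sqrt{2d\log(4n_0^k)}\le C_{s,t}\sqrt{dk\log(2dk)} .$$

Choose $\rho$ so that the closed $\rho$-balls around $0,\pm v_1,\dots,\pm v_d$ are disjoint and lie in the open unit ball. Then $p_0(1+T/h)$ is a probability density with $\beta<1$ and

$$K(\xi)=K_0(\xi)+\frac1{2h}\sum_j\zeta_j\big(K_0(\xi-v_j)+K_0(\xi+v_j)\big).$$

Let $Y(x)=\sin(2\pi\xi_0\cdot x)$ with $|\xi_0|=2$. Consider the parameters $w_j=\xi_0+v_j$, $b_j=0$, $a_j=\zeta_j/(2h)$. By (9), in a neighborhood of this point,

$$L=\frac12+\sum_j\Big(\frac{a_j^2}2-\frac{\zeta_ja_j}{2h}K_0(w_j-\xi_0-v_j)\cos b_j\Big).$$

Each summand has a strict local minimum at the chosen parameters. There, $\Delta(f)\ge s\ge s\beta$ and $\|\widehat f\|_1=d/(2h)$, as required.

To bound $N_k(t)$, put $\gamma=1-t^2/2$. By Hoeffding's inequality, each point of $\{\pm k^{-1/2}\}^k$ has inner product at least $\gamma$ with at most a fraction $e^{-\gamma^2k/2}$ of that cube. Greedy selection gives at least $e^{\gamma^2k/2}$ points with pairwise distances greater than $t$. Shrink them slightly to place them in the open ball.

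**(b)** Choose $\rho<1/2$ with $s(1+\rho)\le1$, and use the density $p_0(x)(1+\cos2\pi x)$. Then

$$K(\xi)=K_0(\xi)+\tfrac12K_0(\xi-1)+\tfrac12K_0(\xi+1),\qquad s\beta\le1 .$$

Let $Y(x)=\sin2\pi x$, and write $a_j=(-1)^{j+1}\alpha_j$ with $\alpha_j>0$. Set $w_0=1$, $b_0=0$, $\alpha_0=1$ and $\alpha_{d+1}=0$. Near $w_j=j+1$, $b_j=0$, identity (9) gives

$$\begin{aligned}L&=\frac12\sum_{j=0}^d\alpha_j^2-\frac12\sum_{j=0}^{d-1}\alpha_j\alpha_{j+1}K_0(w_{j+1}-w_j-1)\cos(b_{j+1}-b_j)\\&\ge\frac14+\frac14\sum_{j=0}^d(\alpha_j-\alpha_{j+1})^2 .\end{aligned}$$

Locally, equality holds exactly when $w_j=j+1$ and $b_j=0$ for all $j$. The last expression is uniquely minimized by $\alpha_j=1-j/(d+1)$. These parameters are therefore a strict local minimum. They give $\Delta(f)\ge1\ge s\beta$, $\|\widehat f\|_1=d/2$ and $\mathcal B(f)=1+d\ge B+sd\beta$. □

### 8.6 Proof of Theorem 6

We use dual BCH codes and the Carlitz–Uchiyama bound (MacWilliams & Sloane, 1977, Chapter 9), in the following form. Let $k=2^m-1$, and let $\nu\ge1$ be an integer with $2\nu-1<2^{\lceil m/2\rceil}+1$. Then $\{\pm1\}^k$ has a subgroup $\mathcal C$ of size $(k+1)^\nu$, invariant under cyclic shifts, whose nonidentity elements satisfy $|\sum_iu_i|\le1+2(\nu-1)\sqrt{k+1}$.

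Take $\nu=\lceil k^{1/5}\rceil$, $d=(k+1)^\nu$, $\rho=\sqrt{\log d}$ and $t=\rho/\sqrt k$. Put $\omega_u=tu$ for $u\in\mathcal C$. Then $|\omega_u|=\rho$, and for large $k$ we have $|\omega_u\cdot\omega_{u'}|\le1$ whenever $u\ne u'$. Define

$$f(x)=d^{-1/2}\sum_{u\in\mathcal C}\cos(\omega_u\cdot x),\qquad Y(x)=\alpha+\gamma\sqrt e\sum_{i=1}^k\cos x_i ,$$

with $\alpha,\gamma$ chosen below.

*Stationarity.* A Gaussian integral gives $\mathbb E[(Y-f)\cos(\omega\cdot X)]=e^{-|\omega|^2/2}F(\omega)$, where

$$F(\omega)=\alpha+\gamma\sum_i\cosh\omega_i-\frac1d\sum_u\cosh(\omega\cdot\omega_u).$$

The derivatives of $L$ in the biases vanish because $Y-f$ is even. So it suffices that $F$ and $\nabla F$ vanish at every $\omega_u$.

The function $F$ is invariant under coordinatewise multiplication by $\mathcal C$, so we need only consider $\omega^*=(t,\dots,t)$. By cyclic invariance, $\nabla F(\omega^*)$ is parallel to $\omega^*$. It therefore vanishes if

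$$\gamma\,kt\sinh t=\frac1d\sum_u(\omega^*\cdot\omega_u)\sinh(\omega^*\cdot\omega_u).$$

The right side lies in $[0,\rho^2/2+\sinh1]$, and $kt\sinh t\ge\rho^2$. For large $k$, this determines $\gamma\in[0,1]$. The equation $F(\omega^*)=0$ then determines $\alpha$ with $|\alpha|\le2k$. Hence $V\le4k$ and $2\pi B\le1$.

*Lower bound.* The degree-$l$ Hermite components of $e^{\mathrm i\omega\cdot x}$ and $e^{\mathrm i\omega'\cdot x}$ have inner product $e^{-(|\omega|^2+|\omega'|^2)/2}(\omega\cdot\omega')^l/l!$. Let $\mathcal E$ be the set of even integers $l\ge\rho^2/2$, and let $h$ be the part of $f$ with degrees in $\mathcal E$.

All terms in the expansion of $\|h\|^2$ are nonnegative. Keeping those with $u=u'$ gives

$$\|h\|^2\ge\sum_{l\in\mathcal E}e^{-\rho^2}\rho^{2l}/l! .$$

This Poisson probability tends to $1/2$, so $\|h\|\ge1/2$ for large $k$.

For $l\in\mathcal E$, the Gram matrix of the tensors $\omega_u^{\otimes l/2}$ has diagonal entries $\rho^l$ and off-diagonal entries of modulus at most 1. Its operator norm is at most $\rho^l+d\le2\rho^l$ once $\log\rho\ge2$. Thus $\sum_u(\omega\cdot\omega_u)^l\le2(\rho|\omega|)^l$ for every $\omega$, and

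$$|\langle e^{\mathrm i\omega\cdot x},h\rangle|\le2d^{-1/2}e^{-(|\omega|^2+\rho^2)/2}e^{\rho|\omega|}\le2d^{-1/2}.$$

If $\|f-g\|\le1/4$, it follows that

$$2d^{-1/2}\|\widehat g\|_1\ge|\langle g,h\rangle|\ge\|h\|^2-\|h\|/4\ge1/8 .$$

Therefore $\|\widehat g\|_1\ge\sqrt d/16\ge k^{k^{1/5}/2}/16$. □
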